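# AN ENTROPY DUALITY THEOREM AND A PRICE METHOD FOR RANDOM PROGRAMS WITH INDIVISIBILITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Uzawa [15] observed that the adjustment of prices in proportion to excess demand is approximately stable, even without concavity, if best responses are unique and the Lagrangian has a saddle-point. He also brought linear programming within reach of the method, by a strictly concave perturbation that preserves the optimum. When production is indivisible there is usually no saddle-point, and prices lead only to the value of the convexified problem. We shall show that, for large random programs, one additional concave restriction accounts for almost all of the difference.

We consider $N$ independent firms sharing a fixed number $m$ of scarce factors, of which $k\geq1$ are used in indivisible amounts. The data are bounded, the endowment is random, and the regularity conditions (a)–(d) of Section 2 are imposed. Let the firms use lotteries, but require their total entropy to be at least $k\log N$. It will first be proved that, with probability tending to one, the value of this problem differs from the true optimum by $O(\log N\log\log N/N)$. The ordinary duality gap is of larger order. It is asymptotic to

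$$\frac{3k^2}{\pi^2\lambda}\,\frac{\log^2N}{N},$$

where $\lambda$ is the density of firms indifferent between two modes of production, and its fluctuations are normal. Next, Uzawa's method, with one more price for entropy, will be shown to converge geometrically at a rate independent of $N$. Finally, the results will be carried over to the multidimensional knapsack problem with uniform data and fixed binding capacities. With probability tending to one, that problem is solved exactly in $N+N^{m/2}$ operations, apart from logarithmic factors.

The Shapley–Folkman lemma bounds the duality gap by a constant (Starr [14], Aubin and Ekeland [1]). Dey and Xu [8] show that the gap tends to zero under smoothness conditions, and Hübner [12] bounds from below the probability that it vanishes when many firms are convex. The closest earlier work concerns random 0–1 programs. The bound $O(\log^2N/N)$ is due to Lueker [13] for one restriction and to Dyer and Frieze [9] for several. Goldberg and Marchetti-Spaccamela [10] showed that this order is correct for one restriction. Borst, Dadush, Huiberts and Tiwari [7] obtained $O(m^{2.5}(m+\log N)^2/N)$ for Gaussian data, which our assumptions do not cover. To our knowledge, neither the duality theorem nor the limit of the normalized gap was known, even for one restriction.

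We take from [9, 13] the idea of switching nearly indifferent variables and applying a second-moment estimate. Counting by maximum entropy and a local limit theorem is the method of Barvinok and Hartigan [2]. The balance between entropy and precision is familiar from number partitioning [6].

## 2. Programming with Indivisibilities and a Saddle-Point Problem

An $m$-vector will be written $u=(u_I,u_{II})$, where $u_I$ consists of the first $k$ components and $1\leq k\leq m$. Each firm selects one of $r\geq2$ *modes*. Mode $j$ is described by a number $c_j$, a $k$-vector $a_j$, and a nonempty compact set $K_j\subset\mathbb R^{1+m-k}$. A *plan* in this mode has value $f$ and net supply $g$ given by

$$f=c_j+f^0,\qquad g=(a_j,g_{II}),\qquad (f^0,g_{II})\in K_j .$$

The mode thus fixes the use of the first $k$ factors. If $k=m$, we take $K_j=\{0\}$, and statements about the components $II$ are void. Firms are indexed by $i$, and $e$ is the total endowment.

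PROBLEM A. *Choose a mode $\sigma_i$ and a plan $(f_i,g_i)$ in that mode, for $i=1,\dots,N$, so as to maximize $\sum f_i$ subject to*

$$e+\sum_i g_i\geq0. \tag{1}$$

Let $\pi_j(u)$ be the maximum of $f+u\cdot g$ in mode $j$, and let $\pi(u)=\max_j\pi_j(u)$. We rank the modes by profit, breaking ties by index. The *margin* $M(u)$ is the difference between the profits of the best and the second-best mode. The numbers $m,k,r$ are fixed, and four conditions are imposed.

(a) *The firms are independent draws from a fixed distribution with bounded data. The gradients $\nabla\pi_j$ exist and are Lipschitz with a nonrandom constant.*

(b) *Given $K_1,\dots,K_r,a_1,c_1$, the vector $(a_j,c_j)_{j\geq2}$ has a density that vanishes outside a fixed coordinate box. Inside the box it is bounded and Lipschitz, with nonrandom constants.*

(c) *There is a price vector $\bar u>0$ at which*

$$\lambda=\lim_{s\downarrow0}P(M(\bar u)\leq s)/s$$

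*is positive. If $k<m$, then with positive probability the profit function of the best mode at $\bar u$ is strongly convex in $u_{II}$ near $\bar u$.*

(d) *The endowment is independent of the firms. With $b=-E\nabla\pi(\bar u)$, the law of $(e-Nb)/\sqrt N$ converges in total variation to a nonsingular normal law.*

The smoothness in (a) holds, for example, if the modes are uniformly strongly concave programs with linear use of the divisible factors. The limit in (c) exists by Lemma 1 below. Condition (d) says that $\bar u$ clears the markets on average. Since a change of $o(1)$ in total variation affects none of our conclusions, we shall suppose that $(e-Nb)/\sqrt N$ has exactly the limiting normal density $q$.

Units are chosen so that $|g|\leq1$ for all plans. Then $M$ is 2-Lipschitz. We write $L=\log N$. The letters $C$ and $\gamma$ denote positive constants, independent of $N$, that may change from line to line. "With high probability" means with probability tending to one as $N\to\infty$.

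PROBLEM B. *Choose for each firm a probability vector $(p_{ij})_j$ and a plan $(f_{ij},g_{ij})$ in each mode, so as to maximize $\sum p_{ij}f_{ij}$ subject to*

$$e+\sum_{i,j}p_{ij}g_{ij}\geq0,\qquad H(p)=-\sum_{i,j}p_{ij}\log p_{ij}\geq kL. \tag{2}$$

The values of Problems A and B will be denoted by $V$ and $W$. Note that Problem B does not involve the distribution from which the firms are drawn.

Give the restrictions (2) the prices $u\geq0$ and $\theta\geq0$. For $\theta>0$ the maximum of the Lagrangian is

$$D(u,\theta)=e\cdot u+\theta\sum_i\log\sum_j\exp\big(\pi_{ij}(u)/\theta\big)-k\theta L, \tag{3}$$

and it is attained at

$$p_{ij}=\frac{\exp(\pi_{ij}(u)/\theta)}{\sum_l\exp(\pi_{il}(u)/\theta)},\qquad g_{ij}=\nabla\pi_{ij}(u). \tag{4}$$

For $\theta=0$ the maximum is

$$D(u,0)=d(u)=e\cdot u+\sum_i\max_j\pi_{ij}(u).$$

The function $D$ is convex. The *duality gap* of Problem A is $\Delta=\inf_{u\geq0}d(u)-V$.

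## 3. Firms Near Indifference

Let $h(u)$ be the supply of a firm's second-best mode minus the supply of its best mode, both evaluated at the price $u$. Condition (b) will be used only through the following lemma.

LEMMA 1. *For $u$ near $\bar u$ and all $s>0$,*

$$P(M(u)\leq s)\leq Cs,\qquad P(\text{three modes have profit}\geq\pi(u)-s)\leq Cs^2. \tag{5}$$

*For small margins, the law of $(M(u),h(u))$ has the form $ds\,\nu_{u,s}(dh)$, and the $h_I$-marginal of $\nu_{u,s}$ has density at most $C$. The measure $\nu=\nu_{\bar u,0}$ is invariant under $h\mapsto-h$, has mass $\lambda$, and satisfies*

$$\Big|\int\psi\,d\nu_{u,s}-\int\psi\,d\nu\Big|\leq C(s+|u-\bar u|) \tag{6}$$

*for every Borel function $\psi$ that is bounded by 1 and 1-Lipschitz in $h_{II}$.*

PROOF. Condition as in (b). The events in (5) confine one, respectively two, independent differences of the $c_j$ to intervals of length $O(s)$. This gives (5).

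Fix $j<l$, and replace the variable $c_l$ by $t=\pi_j(u)-\pi_l(u)$. The substitution preserves volume. Let $y$ denote the remaining variables, and let $J(u,t,y)$ be the density multiplied by the indicator that $j,l$ are the two best modes.

Put $\eta=|t|+|u-\bar u|$. Then $J(u,t,y)-J(\bar u,0,y)=O(\eta)$, except in two cases. In the first, the value of $c_l$ corresponding to $(\bar u,0,y)$ is within $O(\eta)$ of an end of its interval. This confines $a_l$ to a slab of width $O(\eta)$, because $\bar u_I\neq0$. In the second, $\pi_n(\bar u)-\pi_j(\bar u)=O(\eta)$ for some $n\neq j,l$. This confines $c_n-c_j$ to an interval of length $O(\eta)$, and at least one of $c_n,c_j$ is among the variables $y$. Hence

$$\int|J(u,t,y)-J(\bar u,0,y)|\,dy\leq C\eta .$$

Take the image of $J(u,s,y)\,dy$ under $y\mapsto\nabla\pi_l(u)-\nabla\pi_j(u)$, and the image of $J(u,-s,y)\,dy$ under the negative of this map. Adding these, summing over $j<l$, and averaging over the conditioning gives $\nu_{u,s}$. Symmetry at $s=0$ is evident, and (6) follows from the last estimate and (a). The bound on the density follows from $h_I=\pm(a_l-a_j)$, q.e.d.

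Since $\lambda>0$ and $h_I$ has a density,

$$\int(w\cdot h)^2d\nu+|w_{II}|^2\geq\gamma|w|^2\qquad\text{for all }w. \tag{7}$$

Call a firm *steady* if, throughout the ball $|u-\bar u|\leq\delta_0$, one mode leads by at least $\delta_0$ and has a profit function that is $\delta_0$-strongly convex in $u_{II}$. By (c) and (5), we can fix $\delta_0>0$ so that a firm is steady with positive probability. With high probability there are then at least $\gamma N$ steady firms.

LEMMA 2. *There are $\delta,C_0>0$ such that, with high probability,*

$$\gamma Ns\leq\#\{i:M_i(u)\leq s\}\leq CNs, \tag{8}$$

$$d(u+w)+d(u-w)-2d(u)\geq\gamma Ns^2, \tag{9}$$

*whenever $|u-\bar u|\leq\delta$ and $C_0L/N\leq s=|w|\leq\delta$. With high probability $d$ has a unique minimizer $\hat u$ on $\mathbb R^m$, and $\hat u-\bar u=O_P(N^{-1/2})$.*

PROOF. The contribution of one firm to the left side of (9) lies between $(|w\cdot h|-M)_+$ and $2s$. By (6), its mean is at least

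$$\tfrac12\int(w\cdot h)^2d\nu-C\delta s^2 .$$

For a steady firm the contribution is also at least $\gamma|w_{II}|^2$. By (7), the mean is therefore at least $\gamma s^2$ if $\delta$ is small. The mean of the count in (8) is of order $Ns$.

For fixed $u,w$, Chernoff's inequality shows that (8) or (9) fails with probability at most $C\exp(-\gamma Ns)$. If $C_0$ is large, we may sum this over a net of mesh $N^{-2}$. Lipschitz continuity extends the inequalities to all $u,w$, with different constants.

Let $S(u)$ be the total supply of the best modes at $u$. Then $e+S(u)$ is a subgradient of $d$, and $e+S(\bar u)=O_P(\sqrt N)$. For $|w|=R/\sqrt N$, inequality (9) at $\bar u+w$ gives

$$d(\bar u+2w)-d(\bar u)\geq\gamma R^2-2R\,|e+S(\bar u)|/\sqrt N .$$

Taking $R$ large shows that minimizers exist and locates them. They are the subgradients at $-e$ of a convex conjugate function, so the minimizer is unique for almost every $e$, q.e.d.

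The price $\hat u$ depends on all the firms. We next show that it may nevertheless be treated as a fixed price. Let $\chi$ be a continuous even probability density supported in the unit ball. Draw $v_0$ independently from $\chi$, and put

$$U=\hat u+v_0/N,\qquad Z=e+S(U).$$

LEMMA 3. *We have $Z=O_P(1)$. If $\mathcal E$ is a measurable set of triples (firms, $u,z$) with $|u-\bar u|\leq R/\sqrt N$, then*

$$P\big((\text{firms},U,Z)\in\mathcal E\big)\leq CR^m\sup_u\int P\big((\text{firms},u,z)\in\mathcal E\big)\,dz. \tag{10}$$

PROOF. Given the firms, the pair $(U,Z)$ has density

$$N^{m/2}\,\chi\big(N(u-\hat u)\big)\;q\Big(\frac{z-S(u)-Nb}{\sqrt N}\Big), \tag{11}$$

where $\hat u$ is computed for $e=z-S(u)$. We set the density to zero where $\hat u$ is undefined. It is at most $CN^{m/2}$, which proves (10).

A firm with $M_i(u)>4/N$ keeps its best mode within distance $2/N$ of $u$. Since $0$ is a subgradient of $d$ at $\hat u$, it follows that $|Z|\leq X(U)$, where

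$$X(u)=C+2\,\#\{i:M_i(u)\leq4/N\}.$$

By (5), each moment of $X(u)$ is bounded uniformly in $u$ and $N$. Applying (10) to the set $K<|z|\leq X(u)$ and letting $K\to\infty$ gives $Z=O_P(1)$, q.e.d.

Fix $R$, and let $|u-\bar u|\leq R/\sqrt N$ and $|z|\leq R$. By the *problem at $(u,z)$* we mean the problem with independent firms and endowment $e=z-S(u)$. All estimates for this problem will be uniform in $(u,z)$ for each $R$. By Lemmas 2 and 3, *a high-probability statement or an $O_P$ bound for the problem at $(u,z)$ also holds for the original problem at $(U,Z)$.*

Put

$$T=\frac{6kL}{\pi^2\lambda},\qquad\tau=\frac TN,\qquad x_i=\frac{M_i(u)}\tau,\qquad h_i=h_i(u),\qquad p_i=\frac1{1+\exp x_i}. \tag{12}$$

Suppose that $|\psi(x,h)|$ and the Lipschitz constant of $\psi$ in $h_{II}$ are at most $C\exp(-x/2)$. Lemma 1 then gives

$$E\sum_i\psi(x_i,h_i)=T\int_0^\infty\!\!\int\psi\,d\nu\,dx+o(1),\qquad\operatorname{Var}\sum_i\psi(x_i,h_i)=O(L). \tag{13}$$

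The number $T$ has been chosen so that

$$\lambda T\int_0^\infty\log(1+\exp(-x))\,dx=\lambda T\int_0^\infty\frac{x\,dx}{1+\exp x}=\frac{\lambda T\pi^2}{12}=\frac{kL}2. \tag{14}$$

By (5), with high probability no firm has three modes within $L^3/N$ of its best profit. All modes after the second then have weight at most $\exp(-\gamma L^2)$ at $(u,\tau)$, and may be neglected in $D(u,\tau)$ and its gradient. In particular,

$$D(u,\tau)=d(u)+\tau\Lambda(u)-k\tau L+o(\tau),\qquad\Lambda(u)=\sum_i\log(1+\exp(-x_i)). \tag{15}$$

## 4. The Duality Theorem

We begin by locating the saddle-point of Problem B.

LEMMA 4. *With high probability, the second derivative of $D$ along lines of unit speed satisfies, almost everywhere,*

$$\gamma N\leq D''\leq CN \tag{16}$$

*in the ball of radius $\tau/2$ about $(U,\tau)$. Moreover, $D$ has a unique minimizer $\mathbf u^*=(u^*,\theta^*)$, its minimum is $W$, and*

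$$\mathbf u^*-(U,\tau)=O_P(\sqrt L/N),\qquad D(U,\tau)-W=O_P(\tau).$$

PROOF. We work in the problem at $(u,z)$. At a point $(\tilde u,\theta)$ of the ball, and in a unit direction $(w,\eta)$, firm $i$ contributes to $D''$ the amount

$$\frac1\theta\operatorname{Var}\Big(w\cdot\nabla\pi_{ij}-\frac{\eta\,\pi_{ij}}\theta\Big)+\sum_jp_{ij}\,\pi_{ij}''(w,w), \tag{17}$$

where the variance is over $j$, with the weights (4). This is at most $C\tau^{-1}\exp(-x_i/2)+C$. The upper bound in (16) follows from (13).

If $x_i\leq1$, the two modes that lead at $u$ both have weight at least $\exp(-4)/r$. The difference between their values of the expression under the variance is

$$\tilde w\cdot h_i+\tilde\eta x_i+O(\tau),\qquad\text{where}\quad\tilde w=w-\eta(\tilde u-u)/\theta,\quad\tilde\eta=\eta\tau/\theta .$$

Sum over these firms, using (13) and the symmetry of $\nu$, and add the second term of (17) for the steady firms. With high probability we obtain, throughout the ball,

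$$D''\geq\gamma N\Big[\int(\tilde w\cdot h)^2d\nu+\tilde\eta^2+|w_{II}|^2-o(1)\Big].$$

The terms $\tilde\eta^2$ and $|w_{II}|^2$ control $\eta$ and $\tilde w_{II}$. By (7), the bracket therefore controls $\tilde w$, and hence $w$. This proves (16).

Apart from negligible terms, the gradient of $D$ at $(u,\tau)$ is

$$\Big(z+\sum p_ih_i,\ \ \Lambda(u)+\sum p_ix_i-kL\Big).$$

By (13), (14), and symmetry, it is $O_P(\sqrt L)$. Together with (16), this gives an interior minimizer and both estimates. By convexity the minimizer is global and unique.

At $\mathbf u^*$, the choices (4) maximize the Lagrangian and satisfy (2) with equality. Hence $D(\mathbf u^*)=W$, q.e.d.

We shall also need a local limit estimate.

LEMMA 5. *For each dimension $\ell$ there is a number $R_0$ with the following property. Let $Y=\sum\xi_iy_i$ be a finite sum, where $y_i\in\mathbb R^\ell$ and the $\xi_i$ are independent zero-one variables with means $p_i$. Suppose that*

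$$\sum p_i(1+|y_i|^3)\leq KT,\qquad{\sum}'(w\cdot y_i)^2\geq\frac TK|w|^2\ \text{ for all }w,\qquad|y^*-EY|\leq K\sqrt T,$$

*where $\sum'$ extends over the indices with $|y_i|\leq3$ and $1/4\leq p_i\leq1/2$. Then, for $T\geq T_0(K,\ell)$,*

$$P(|Y-y^*|\leq R_0)\geq\gamma(K,\ell)\,T^{-\ell/2}.$$

PROOF. Take a real Schwartz function $\phi\neq0$ whose Fourier transform is supported in $|w|\leq1/2$. Put $\psi(y)=(R_0^2-|y|^2)\phi(y)^2$, with $R_0$ so large that $\int\psi>0$. Then $\psi$ is bounded, it is nonpositive for $|y|\geq R_0$, and $\hat\psi$ is supported in $|w|\leq1$. It suffices to bound from below

$$T^{\ell/2}E\psi(Y-y^*)=(2\pi)^{-\ell}\int\hat\psi(w/\sqrt T)\;E\exp\big(\mathrm i\,w\cdot(Y-y^*)/\sqrt T\big)\,dw .$$

Consider any sequence of instances with $T\to\infty$. By Lyapunov's theorem, along a subsequence $(Y-y^*)/\sqrt T$ tends to a nonsingular normal law. For $|w|\leq\sqrt T$, the factors indexed by $\sum'$ bound the characteristic function by $\exp(-\gamma|w|^2/K)$. By dominated convergence, the right side tends to $\int\psi$ times the limiting density at zero. This limit is positive, q.e.d.

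THEOREM 1. *Under* (a)–(d) *there is a constant $C$ such that, with high probability,*

$$|V-W|\leq C\,\frac{\log N\,\log\log N}N .$$

PROOF. By Lemma 4, it suffices to show that with high probability

$$|V-D(U,\tau)|\leq C\tau\log L. \tag{18}$$

We again work in the problem at $(u,z)$. For an assignment of modes $\sigma$, put

$$d_\sigma(u)=e\cdot u+\sum_i\pi_{i\sigma_i}(u),\qquad s_\sigma=e_I+\sum_ia_{i\sigma_i}.$$

*The upper bound.* A feasible plan with modes $\sigma$ has $s_\sigma\geq0$, and its value is at most $d_\sigma(u)-u_I\cdot s_\sigma$. Let $p(\sigma)=\prod_ip_{i\sigma_i}$, with the weights (4) at $(u,\tau)$. By (3),

$$\exp\frac{V-D(u,\tau)}\tau\leq N^k\sum_\sigma p(\sigma)\exp\Big(-\frac{u_I\cdot s_\sigma}\tau\Big)\mathbf 1(s_\sigma\geq0). \tag{19}$$

The probabilities $p(\sigma)$ do not depend on $z$, and $s_\sigma$ is a translate of $z_I$. The integral of the right side over $z_I\in\mathbb R^k$ is therefore

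$$N^k\tau^k/(u_1\cdots u_k)=O(L^k).$$

Thus the set of $|z|\leq R$ for which $V-D(u,\tau)>(k+1)\tau\log L$ has measure $O(1/L)$, whatever the firms may be. Lemma 3 gives the upper bound in (18).

*The lower bound.* We shall switch some firms to their second-best modes. Let

$$I_1=\{i:x_i\leq\log L\},\qquad I_2=\{i:\log L<x_i\leq2\log L\},$$

and let $\Lambda_1$ be the part of $\Lambda(u)$ due to $I_1$. By (13) and Markov's inequality, $\Lambda(u)-\Lambda_1=O_P(1)$. For a set $J$ of firms, write $x(J)$ and $h(J)$ for the sums of $x_i$ and $h_i$ over $J$.

Choose $J\subset I_1$ by including each $i$ independently with probability $p_i$. The probability of a given set is

$$\mu(J)=\exp(-x(J)-\Lambda_1).$$

Put $\ell=k+1$, and let $\mathcal F$ be the family of sets $J\subset I_1$ for which

$$|x(J)-(kL-\Lambda_1)|\leq R_0,\qquad|z_I+h_I(J)|\leq R_0,\qquad|h_{II}(J)|\leq C\sqrt{L\log L}. \tag{20}$$

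Apply Lemma 5 with $y_i=(x_i,h_{i,I})$ and $y^*=(kL-\Lambda_1,-z_I)$. By (13) and (14), its hypotheses hold with probability arbitrarily near one if $K$ is large. Hence, with high probability, the first two conditions in (20) have $\mu$-probability at least $2L^{-\ell}$.

We also have $\sum_{I_1}p_ih_i=O_P(\sqrt L)$, and $\sum p_i\leq CL$ with high probability. By Bernstein's inequality, the third condition fails with $\mu$-probability at most $L^{-\ell}$, if its constant is large. Consequently, with high probability,

$$\mu(\mathcal F)\geq L^{-\ell},\qquad\mu(J)\leq CN^{-k}\quad(J\in\mathcal F). \tag{21}$$

Define, for $y\in\mathbb R^k$,

$$G(y)=\sum_{J\in\mathcal F}\mu(J)\,\mathbf 1\big(z_I+h_I(J)+y\in[0,1/N]^k\big),\qquad B=\{y:G(y)>0\}.$$

The set $B$ lies in the ball of radius $R_0+1$. By (21), $\int G\geq N^{-k}L^{-\ell}$ and

$$\int G^2\leq N^{-k}\Big[CN^{-k}+\sum_{J\neq J'}\mu(J)\mu(J')\,\mathbf 1\big(|h_I(J)-h_I(J')|_\infty\leq1/N\big)\Big],$$

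where the sum extends over all subsets of $I_1$. Given the margins, $\mu$ is fixed, and the vectors $h_{i,I}$, $i\in I_1$, are independent with bounded densities. The sum therefore has conditional mean at most $CN^{-k}$. With high probability $\int G^2\leq LN^{-2k}$, and the Cauchy–Schwarz inequality yields

$$\operatorname{vol}B\geq L^{-2\ell-1}. \tag{22}$$

We now reach $B$ by switching a bounded number of firms in $I_2$. Condition on all margins and on the firms in $I_1$, so that $B$ is fixed. With high probability $I_2$ has at least $L$ members. Form from them $n_0=\lfloor\sqrt L\rfloor$ disjoint groups of $n_0$ firms. By (6), at a cost of $o(1)$ in total variation, their vectors $h_{i,I}$ may be taken to be independent draws from the $h_I$-marginal of $\nu/\lambda$.

This law has mean zero, bounded support, and bounded density. The density of its normalized $n$-fold sum therefore converges uniformly to a normal density [5, §19]. Fix $n\geq4\ell+4$ so that the density of the unnormalized sum is bounded away from zero on the ball of radius $R_0+1$.

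In one group, let $A$ be the number of $n$-element sets $J'$ with $h_I(J')\in B$. By (22),

$$EA\geq\gamma\binom{n_0}n\operatorname{vol}B\to\infty .$$

Of two distinct $n$-element sets, each contains a firm absent from the other. Conditioning on all firms but these two shows that both sums lie in $B$ with probability at most $(C\operatorname{vol}B)^2$. Hence $EA^2\leq EA+C(EA)^2$, and $P(A>0)\geq\gamma$. Since the groups are independent, with high probability one of them succeeds.

We have thus found $J\in\mathcal F$ and $J'\subset I_2$ whose switching gives an assignment $\sigma$ with $s_\sigma\in[0,1/N]^k$. By (15) and (20),

$$d_\sigma(u)\geq d(u)-\tau(kL-\Lambda_1+R_0+2n\log L)\geq D(u,\tau)-C\tau\log L .$$

It remains to clear the divisible markets. The gradient of $d_\sigma$ in $u_{II}$ is $z_{II}+h_{II}(J\cup J')$, whose length is at most $C\sqrt{L\log L}$. No steady firm has been switched, so $d_\sigma$ is $\gamma N$-strongly convex in $u_{II}$ on a fixed neighborhood of $\bar u$. Minimizing in $u_{II}$ alone gives a point $\tilde u$ at which this gradient vanishes, with

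$$d_\sigma(\tilde u)\geq d_\sigma(u)-CL\log L/N .$$

At $\tilde u$, the most profitable plans in the modes $\sigma$ have excess supply $(s_\sigma,0)$. They are feasible, and their value is

$$d_\sigma(\tilde u)-u_I\cdot s_\sigma\geq D(u,\tau)-C\tau\log L .$$

The constant is independent of $R$ for large $N$. Lemma 3 now gives the lower bound in (18), q.e.d.

## 5. The Duality Gap

THEOREM 2. *Under* (a)–(d),

$$\frac1{(\log N)^{3/2}}\Big(N\Delta-\frac{3k^2}{\pi^2\lambda}\log^2N\Big)$$

*converges in distribution to the normal law with mean zero and variance*

$$\frac{54\,\zeta(3)\,k^3}{\pi^6\lambda^2},\qquad\text{where }\ \zeta(3)=\sum_{n\geq1}n^{-3}.$$

PROOF. By convexity, $0\leq d(U)-d(\hat u)\leq|Z|/N$. Hence (15) and (18) give

$$N\Delta=\tfrac12kLT-T\big(\Lambda(U)-\tfrac12kL\big)+O_P(L\log L). \tag{23}$$

The first term equals $3k^2L^2/(\pi^2\lambda)$. Put

$$\Xi(u)=\frac{\Lambda(u)-kL/2}{\sqrt{\lambda T\zeta(3)/4}} .$$

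Since $\lambda T^3\zeta(3)/4$ is $L^3$ times the stated variance, it suffices to prove that $\Xi(U)$ is asymptotically standard normal.

First fix $u$ with $|u-\bar u|\leq R/\sqrt N$, and let $I_3=\{i:4/N<M_i(u)\leq L^2/N\}$. The firms outside $I_3$ contribute $O_P(1)$ to $\Lambda(u)$. The binomial variable $|I_3|$ has mean of order $L^2$, so that $|I_3|/E|I_3|=1+O_P(1/L)$.

Condition on $I_3$ and on the firms outside it. The remaining terms of $\Lambda(u)$ are then independent, identically distributed, and bounded. By (13) and (14), their sum has conditional mean $kL/2+O_P(1)$. Its conditional variance is asymptotic in probability to

$$\lambda T\int_0^\infty\log^2(1+\exp(-x))\,dx=\lambda T\,\frac{\zeta(3)}4 .$$

By Lindeberg's theorem, the conditional law of $\Xi(u)$ tends in probability to the standard normal law.

We must show that the selection of $U$ introduces no bias. For $|v|\leq2$, let

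$$F(v)=N\sum_i\big[\max_j\pi_{ij}(u+v/N)-\max_j\pi_{ij}(u)\big]-v\cdot S(u),$$

and let $v_F(z)$ minimize $F(v)+z\cdot v$ on this ball. The function $F$ is convex and $X(u)$-Lipschitz, with $F(0)=0$. By (11), for bounded continuous $\phi$,

$$E\big[\phi(\Xi(U));\ |U-\bar u|\leq R/\sqrt N\big]=N^{m/2}\int_{|u-\bar u|\leq R/\sqrt N}E\big[\phi(\Xi(u))\,\omega(u)\big]\,du, \tag{24}$$

where

$$\omega(u)=\int\chi(v_F(z))\;q\Big(\frac{z-S(u)-Nb}{\sqrt N}\Big)\,dz\leq CX(u)^m .$$

Let $F^0$ and $S^0$ be obtained by omitting the firms in $I_3$, and put

$$\omega^0(u)=q\Big(\frac{-S^0-Nb}{\sqrt N}\Big)\int\chi(v_{F^0}(z))\,dz .$$

The omitted firms do not change mode for $|v|\leq2$. Thus $F-F^0=O_P(L^2/N)$ uniformly in $v$, and $S-S^0=O_P(L^2)$.

For each $K$, the functional $F\mapsto\int\chi(v_F(z))\,dz$ is continuous on the compact set of convex $K$-Lipschitz functions vanishing at zero. Indeed, minimizers converge wherever the limiting minimizer is unique, which is for almost every $z$, and the integrand vanishes for $|z|>K$. The functional is therefore uniformly continuous, as is $q$. It follows that $\omega-\omega^0\to0$ in probability. By the moment bounds on $X(u)$, the convergence also holds in the mean.

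The weight $\omega^0$ depends only on the variables on which we conditioned. If $\bar\phi$ denotes the standard normal mean of $\phi$, we conclude that

$$E[\phi(\Xi(u))\,\omega(u)]-\bar\phi\,E\omega(u)\to0,$$

uniformly in $u$. The right side of (24) is thus $\bar\phi\,P(|U-\bar u|\leq R/\sqrt N)+o(1)$. Letting $R\to\infty$ completes the proof, q.e.d.

Theorems 1 and 2 together show that the entropy restriction removes all of the duality gap except a fraction $O(\log\log N/\log N)$.

## 6. A Gradient Method

We now apply Uzawa's method [15, system (II)] to Problem B. At the prices $\mathbf u(t)=(u(t),\theta(t))$, the firms maximize the Lagrangian. They use (4) if $\theta(t)>0$, and any maximizer if $\theta(t)=0$. The prices then change by

$$\text{(I)}\qquad\begin{cases}u(t+1)=\max\Big\{0,\ u(t)-\dfrac\rho N\Big(e+\displaystyle\sum_{i,j}p_{ij}(t)g_{ij}(t)\Big)\Big\},\\[2ex]\theta(t+1)=\max\Big\{0,\ \theta(t)-\dfrac\rho N\big(H(p(t))-kL\big)\Big\}.\end{cases}$$

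Each firm receives $m+1$ prices and reports its mean supply and its entropy.

THEOREM 3. *Assume* (a)–(d), *and fix an initial position $\mathbf u(0)\geq0$. There are positive constants $\rho_0,\gamma,C$, independent of $N$, such that with high probability every solution of* (I) *with $0<\rho\leq\rho_0$ satisfies*

$$|\mathbf u(t+1)-\mathbf u^*|^2\leq(1-\gamma\rho)\,|\mathbf u(t)-\mathbf u^*|^2\qquad(t=0,1,2,\dots). \tag{25}$$

*For $t\geq CL/\rho$ we then have $|D(\mathbf u(t))-V|\leq CL\log L/N$, and the modes $\sigma$ of every optimum of Problem A satisfy*

$$\prod_ip_{i\sigma_i}(t)\geq N^{-k}L^{-C}. \tag{26}$$

PROOF. Let $\Gamma(\mathbf u)$ be the vector of excess supply and excess entropy used in (I). It is a subgradient of $D$ on the nonnegative orthant. Write $s=|\mathbf u-\mathbf u^*|$. We shall prove that, with high probability, for all $\mathbf u\geq0$ with $s$ at most a given constant,

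$$D(\mathbf u)-W\geq\gamma Ns^2,\qquad|\Gamma(\mathbf u)|\leq CNs. \tag{27}$$

For $s\leq\tau/4$, both inequalities follow from Lemma 4. By convexity, the first extends to $s\leq K\tau$ for any fixed $K$.

Next let $K\tau\leq s\leq\delta/4$, with $K$ large. Then $|u-\hat u|\geq s/4$ or $\theta\geq s/4$. In the first case, (9) at the midpoint of $u$ and $\hat u$ gives $d(u)-d(\hat u)\geq\gamma Ns^2$. In the second case, (8) gives

$$\theta\sum_i\log\big(1+\exp(-M_i(u)/\theta)\big)\geq\gamma Ns^2 .$$

Since $W\leq d(\hat u)$, in either case $D(\mathbf u)-W\geq\gamma Ns^2-2kLs$. The constant here does not depend on $K$, so the last term is absorbed when $K$ is large. Convexity extends the first inequality of (27) to any bounded range of $s$.

For the second inequality, let $s\geq\tau/4$, and put $s_1=|u-U|+\theta+\tau\leq Cs$. If $M_i(U)\geq4s_1$, the mode that is best at $U$ still leads at $u$ by at least $M_i(U)/2$. Hence every firm gives its other modes a total probability of at most $C\exp(-M_i(U)/(2s_1))$. Its entropy is at most a constant times the square root of that probability. Therefore

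$$|\Gamma(\mathbf u)|\leq|Z|+kL+CN|u-U|+C\sum_i\exp\big(-M_i(U)/(4s_1)\big).$$

The upper bound in (8) extends, with a larger constant, to all margins of at least $\tau$. The last sum is thus at most $CNs_1$. Also $|Z|\leq L\leq CNs$ with high probability. This proves (27).

We may now argue as in [15]. Projection on the orthant does not increase the distance to $\mathbf u^*$, so (27) gives

$$|\mathbf u(t+1)-\mathbf u^*|^2\leq(1-2\gamma\rho+C^2\rho^2)\,|\mathbf u(t)-\mathbf u^*|^2 .$$

With $\rho_0=\gamma/C^2$, induction proves (25).

After $CL/\rho$ steps we have $|\mathbf u(t)-\mathbf u^*|\leq1/N$. Then $\theta(t)\geq\tau/2$ and $D(\mathbf u(t))-W\leq C/N$, and Theorem 1 gives the estimate of the value. Finally, $d_\sigma(u(t))\geq V$ for an optimal $\sigma$, so that

$$\prod_ip_{i\sigma_i}(t)=N^{-k}\exp\frac{d_\sigma(u(t))-D(\mathbf u(t))}{\theta(t)}\geq N^{-k}L^{-C},$$

q.e.d.

## 7. Integer Programming

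The endowment has so far been random. In the model of Lueker and of Dyer and Frieze it is fixed, but the items themselves supply the randomness that we need.

PROBLEM C. *Maximize $\sum c_i\xi_i$ subject to $\sum A_i\xi_i\leq Nb$ and $\xi_i\in\{0,1\}$, where the pairs $(c_i,A_i)$ are independent and uniform on $[0,1]^{1+m}$.*

We require all the restrictions to be binding, in the following sense.

(e) *There is $\bar u>0$ such that $b=E[A\,\mathbf 1(c>\bar u\cdot A)]$.*

This is Problem A with $k=m$, $r=2$, and $e=Nb$. Conditions (a)–(c) hold with $\lambda=2P(\bar u\cdot A<1)$, and $\Delta$ is the difference between the values of the linear and the integer program.

THEOREM 4. *Under* (e), *the conclusions of Theorems* 1, 2, *and* 3 *hold for Problem C.*

PROOF. Choose $0<\epsilon<1$ so that $u\cdot A\leq1/4$ for all $A\in[0,\epsilon]^m$ and all $u$ near $\bar u$. Call an item *sure* if $c_i\geq1/2$ and $A_i\in[0,\epsilon]^m$. Form an auxiliary problem by replacing the weight of each sure item by $A^0=(\epsilon/2,\dots,\epsilon/2)$, and the endowment by

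$$e^0=Nb-\sum_{\text{sure}}(A_i-A^0).$$

The auxiliary items are independent and identically distributed. They satisfy (a), (c), and the conclusions of Lemma 1, with the same $b$ and $\nu$, because sure items have margins of at least $1/4$ near $\bar u$.

Given the auxiliary items, $e^0-Nb$ is a sum of $(\epsilon^m/2+o_P(1))N$ independent centered uniform vectors. By the local limit theorem, the joint law of the auxiliary data is within $o(1)$ in total variation of a law satisfying (d). The preceding sections therefore apply to the auxiliary problem.

The two problems have the same function $d$ near $\bar u$, and hence the same $\hat u$, $U$, and $Z$. In either problem, a feasible plan that omits a sure item has value at most $d(U)-1/4$. Plans containing all sure items have the same value and the same slack in both. As the auxiliary optimum is $d(U)-o_P(1)$, the two values $V$ agree with high probability.

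On the ball of Lemma 4, the two functions $D$ and their first two derivatives differ by at most $N^C\exp(-\gamma N/L)$. Thus Lemma 4, (18), and the limit law of $\Delta$ carry over. The inequalities (8) and (9) do not involve the endowment and hold for Problem C directly. These facts, together with $Z=O_P(1)$, are all that the proof of Theorem 3 uses, q.e.d.

For example, let $b=(\beta,\dots,\beta)$ with $1/4\leq\beta<1/2$. Condition (e) holds with every component of $\bar u$ equal to $(6-12\beta)/(3m+1)$. This is less than $1/m$, so $\lambda=2$. For every fixed $m$ we obtain

$$\frac{N\Delta}{\log^2N}\longrightarrow\frac{3m^2}{2\pi^2}\qquad\text{in probability}.$$

Dyer and Frieze [9] showed that problems of this kind can be solved in polynomial time for fixed $m$, with probability close to one. For $m=1$, nearly linear time is attained by Beier and Vöcking [3]. Combining (26) with the splitting device of Horowitz and Sahni [11] gives an explicit exponent for every $m$. Arithmetic operations, comparisons, exponentials, and logarithms are each counted as one operation.

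THEOREM 5. *For fixed $m$ and $b$ satisfying* (e), *there is an algorithm that, with high probability, finds an optimum of Problem C in $O(N\log N+N^{m/2}\log^CN)$ operations.*

PROOF. Run (I) for $O(L)$ steps, and let $\eta=N^{-m}L^{-C}$ be the bound in (26). A choice having probability less than $\eta$ occurs in no optimum, so the corresponding item can be fixed. Each remaining item has margin at most $\theta(t)\log(1/\eta)=O(L^2/N)$. By (8) there are $O(L^2)$ such items.

Put these items in any order. By (26), every optimum has a pivot item such that the products of the probabilities before it and after it are each at least $\sqrt\eta$. One may take the first item at which the running product falls below $\sqrt\eta$, or the last item if there is none.

For each choice of the pivot and of its value, list the assignments on either side that have probability at least $\sqrt\eta$. Since probabilities sum to one, each list has at most $\eta^{-1/2}$ members. The same bound holds for partial assignments, so the lists can be generated one item at a time.

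For each member of the first list, find the most valuable member of the second that fits the remaining capacity. This is a maximum over an orthant in $\mathbb R^m$. Multidimensional range searching [4] answers all these queries in $\eta^{-1/2}L^{O(1)}$ operations. The best feasible combination found is an optimum, q.e.d.
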